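\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KB}{\mathit{KB}}
\newcommand{\true}{\mathit{true}}
\newcommand{\infers}{\mathrel{|\!\!\sim}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\PrN}{\mathrm{Pr}_N}
\DeclareMathOperator*{\LIM}{LIM}

\title{The Price of Representation Independence\\ in First-Order Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Koller showed that a probabilistic inference procedure unaffected by every faithful change of representation can conclude almost nothing from objective information beyond what it entails. They suggested asking for invariance under only some changes, and asked how invariance trades off against the strength of conclusions. We determine this tradeoff for first-order knowledge bases that are satisfiable in all large finite domains. We assume two principles: definitions do not affect conclusions, and neither does information stated with other relation symbols, possibly about new finite sorts of objects.

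To each change of representation we attach a function of the domain size, its \emph{distortion}. Invariance under a set of changes forces two inference problems to get the same answer exactly when the logarithms of their ratios of model counts agree up to a finite sum of these distortions. The answers need not be probabilities. The theorem holds for all problems in statistical first-order logic over finite models. It holds in classical first-order logic when each alternative in the problem is satisfiable in all large finite domains.

Three consequences follow under the same principles. Random worlds is the only point-valued procedure, up to the choice of a generalized limit; this extends a propositional theorem of Van Horn. Once a change with distortion bounded away from zero is admitted, a sentence can be given positive lower probability if and only if no finite sum of distortions eventually bounds its log-odds. Finally, quantifier-free changes between unconstrained vocabularies give a single chain of notions of representation independence, indexed by arity.
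\end{abstract}

\section{Introduction}

A reasoner that goes beyond deduction has to work with some description of the world, and one would like its conclusions to reflect the world rather than the description. \citet{HK} made this wish precise and showed that it cannot be granted in full. A procedure that is invariant under all faithful representation shifts treats objective knowledge essentially as entailment does. They proposed a compromise, \emph{selective invariance}, in which only certain shifts must be respected. They closed by asking how the amount of invariance is related to the strength of the available conclusions, and what happens in logics other than probabilistic ones. Two examples show what is at stake.

\begin{example}\label{ex:color}
Given no information, maximum entropy assigns a proposition \emph{colorful} probability $1/2$. When \emph{colorful} is replaced by $\mathit{red}\lor\mathit{blue}\lor\mathit{green}$, the answer becomes $7/8$ \citep[Example 1.1]{HK}. Suppose that we object to this one discrepancy, and demand invariance under this one substitution. What else have we committed ourselves to?
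\end{example}

\begin{example}\label{ex:four}
The \emph{random-worlds} method \citep{BGHK} computes degrees of belief by counting models of size $N$ and letting $N$ grow. Given no information, it concludes the following.
\begin{itemize}\itemsep0pt
\item[C1.] A primitive proposition has probability $1/2$.
\item[C2.] Two given constants denote different individuals.
\item[C3.] Between 49\% and 51\% of the individuals satisfy a given unary predicate.
\item[C4.] Between 49\% and 51\% of the pairs satisfy a given binary predicate.
\end{itemize}
The last three get probability 1. C2 is the unique names assumption, and C3 is the simplest instance of maximum entropy. Can any procedure that meets the demand of Example~\ref{ex:color} keep some of these conclusions? Does it matter whether \emph{colorful} is a proposition or a predicate?
\end{example}

We answer such questions for all inference methods that obey two principles. The first says that introducing an abbreviation changes nothing. The second says that information stated with other relation symbols is irrelevant. This information may speak of new sorts of objects, provided that their number is finite and fixed by the number of individuals. We assume throughout that knowledge is satisfiable in all large finite domains. \citet{VH} studied the propositional forms of the two principles, and proved that they make plausibility a function of the fraction of satisfying truth assignments.

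Our main tool is a single quantity attached to a representation shift. A shift splits each old world into several new ones. Its \emph{distortion} at domain size $N$ is the logarithm of the ratio between the largest and the smallest number of pieces. The shift of Example~\ref{ex:color} has distortion $\log 7$ if \emph{colorful} is a proposition, and $N\log 7$ if it is a unary predicate.

The main result, Theorem~\ref{thm:main}, says that nothing else about a shift matters. Invariance under a set of shifts forces two problems to have the same answer exactly when their model counts are proportional up to a finite sum of distortions. In particular, invariance under $f$ implies invariance under $g$ exactly when the distortion of $g$ is eventually at most a constant multiple of that of $f$. The two shifts need have no syntactic resemblance. This holds for all problems in the statistical logic used for random worlds. In classical first-order logic it holds for \emph{nondegenerate} problems, in which each alternative under consideration has models of all large finite sizes. We assume no continuity, no rule for updating, and not even that the answers are probabilities.

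The tradeoff follows. Measure the support for a sentence by its log-odds among the models of the knowledge base. Suppose that at least one of the required shifts has distortion bounded away from zero. If the log-odds are bounded by a finite sum of distortions, then no invariant procedure gives the sentence positive lower probability. If they are not, then some invariant procedure gives it probability 1. Thus the propositional demand of Example~\ref{ex:color} costs us C1, but is compatible with C2--C4. The same demand for a unary predicate costs us C1--C3, but is compatible with C4. If no shifts are required, the two principles leave random worlds as the only point-valued procedure, up to the way in which the limit is taken.

It may be surprising that counting finite models can govern classical logic, where a definition must be correct in infinite models too. The key is Theorem~\ref{thm:exchange}: two sentences with the same positive number of models in every large size become intertranslatable after irrelevant information is added. The translation looks the actual world up in a table. If the world is missing from the table, this failure defines an infinite sequence, along which worlds can be moved as guests are moved in Hilbert's hotel.

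Section~\ref{sec:finite} treats finite spaces, where there is no middle ground. Section~\ref{sec:fo} introduces the first-order setting and the two principles. Section~\ref{sec:selective} classifies the notions of selective invariance, and Section~\ref{sec:strength} derives the tradeoff. Section~\ref{sec:discussion} examines our assumptions. Related work and conclusions follow, and the proofs are in the appendix.

\section{Finite Spaces}\label{sec:finite}

We start in the framework of \citet{HK}, applied to all nonempty finite sets. A \emph{constraint} on $X$ is a set of probability measures on $X$. An \emph{inference procedure} selects a subset of each constraint in its domain, nonempty if the constraint is. We write $\KB\infers\theta$ if the subset selected from $\KB$ lies in $\theta$.

Faithful embeddings correspond to surjections $h:Y\to X$. A constraint $\theta$ on $X$ translates to the set $h^*(\theta)$ of measures on $Y$ whose image under $h$ lies in $\theta$. A procedure is \emph{invariant} under $h$ if $\KB\infers\theta$ is equivalent to $h^*(\KB)\infers h^*(\theta)$ for all $\KB$ and $\theta$. It is \emph{representation independent} if it is invariant under every surjection. Call $h$ \emph{balanced} if all its fibers have the same size.

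\begin{theorem}\label{thm:finite}
Suppose that a procedure is invariant under all bijections and all projections $X\times Z\to X$. Then it is invariant under all balanced surjections. If there is also one unbalanced surjection $g$ such that the procedure is invariant under $g\times\id_Z$ for every $Z$, then it is representation independent.
\end{theorem}
\begin{proof} See Appendix~\ref{app:finite}. \end{proof}

Invariance under $g\times\id_Z$ says that the substitution $g$ may be made in the presence of other vocabulary. Maximum entropy is invariant under the balanced surjections \citep[Section 6]{HK}. So a procedure that keeps the invariances of maximum entropy, and repairs just Example~\ref{ex:color} in every context, has already accepted full representation independence. In first-order logic the imbalance of a shift can grow with the domain, and this is what creates intermediate notions.

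\section{First-Order Inference}\label{sec:fo}

\subsection{Problems and methods}

A \emph{vocabulary} consists of finitely many sorts, including a sort $D$ of individuals, and finitely many relation symbols. Sorts are nonempty and carry equality. Propositions are relations of arity 0, and constants and functions are represented by their graphs. We consider two logics.
\begin{itemize}\itemsep0pt
\item \emph{Classical logic} is first-order logic over all structures.
\item \emph{Statistical logic} has only finite structures, and adds comparisons between polynomials in proportion terms such as $\|\phi(x)\|_x$ \citep{GHK}. Coefficients and tolerances are fixed rationals.
\end{itemize}
Results apply to both logics unless we say otherwise. ``For large $N$'' and ``eventually'' mean for all but finitely many $N$. Logarithms are natural.

\begin{definition}
A \emph{theory} is a sentence $T$, together with a vocabulary, such that for large $N$:
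\begin{itemize}\itemsep0pt
\item[(a)] $T$ has a model with $|D|=N$; and
\item[(b)] each sort has the same finite size in all such models.
\end{itemize}
A \emph{world} of size $N$ is such a model in which each sort has the form $\{1,\dots,n\}$. We write $\#_N(T\land\phi)$ for the number of these worlds that satisfy $\phi$, and $\PrN(\phi\mid T)=\#_N(T\land\phi)/\#_N(T)$.
\end{definition}

A one-sorted theory is simply a sentence with models of all large finite sizes. Condition (b) allows further sorts, such as a sort for sets of individuals. The counts are computable for large $N$, since we can find the sizes of the sorts by searching for a model.

\begin{definition}
A \emph{problem} is a tuple $P=(T;\phi_1,\dots,\phi_m)$, where $T$ is a theory implying that exactly one of the sentences $\phi_j$, called \emph{cells}, holds. We identify two problems over the same vocabulary if their theories are logically equivalent and corresponding cells are equivalent given the theory. The \emph{count vector} of $P$ is $(\#_N(T\land\phi_1),\dots,\#_N(T\land\phi_m))$. The problem is \emph{nondegenerate} if all entries are eventually positive. A \emph{method} is any function $M$ defined on problems.
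\end{definition}

The theory is what is known for certain, and the cells are the alternatives of interest. The answer $M(P)$ could be a probability vector, a ranking, or the set of cells that a nonmonotonic logic rules out. Probabilistic knowledge bases are covered too: take $M(P)$ to be the relation $\infers$ between constraints on the probabilities of the cells.

Our two principles are these.
\begin{description}
\item[Def.] If $R$ is a new relation symbol on the old sorts and $\delta$ is a formula in the old vocabulary, then
$M(T;\vec\phi)=M\bigl(T\land\forall\bar x\,(R(\bar x)\Leftrightarrow\delta(\bar x));\vec\phi\bigr)$.
\item[Irr.] If the vocabularies of $\sigma$ and $T$ have no relation symbol in common and $T\land\sigma$ is a theory, then $M(T;\vec\phi)=M(T\land\sigma;\vec\phi)$.
\end{description}
A method is \emph{basic} if it satisfies both. Def asks for representation independence only where the old and new worlds correspond one to one. Irr is a first-order form of the principle of irrelevant information \citep{Paris}. Taking $\sigma=\true$ lets us add unused symbols. Since $T\land\sigma$ must be a theory, $\sigma$ can rule out only finitely many finite domain sizes. It may introduce new sorts, which play the part of the arbitrarily large factor $Z$ in Section~\ref{sec:finite}.

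\subsection{Basic methods}

Call a bijection $h$ between the models of two sentences \emph{definable} if it leaves the sorts unchanged, the relations of $h(w)$ are defined in $w$ by fixed formulas, and the same is true of $h^{-1}$.

\begin{theorem}\label{thm:exchange}
Let $V$ be a theory, and let $A$ and $B$ be sentences in its vocabulary that imply $V$. Suppose that $\#_N(A)=\#_N(B)$ for large $N$. In classical logic, suppose also that this number is eventually positive. Then there is a sentence $\sigma$, using only new relation symbols, such that $V\land\sigma$ is a theory and there is a definable bijection from the models of $A\land\sigma$ to the models of $B\land\sigma$.
\end{theorem}

\begin{corollary}\label{cor:counts}
A basic method gives the same answer to any two problems whose count vectors are proportional for each large $N$, provided, in classical logic, that they are nondegenerate.
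\end{corollary}
\begin{proof} See Appendix~\ref{app:fo} for both results. \end{proof}

We now specialize to probabilities. From here on, a \emph{procedure} $I$ assigns to each theory $T$ a nonempty set $I(T)$ of finitely additive probability measures on the sentences of its vocabulary, each giving $T$ probability 1. Thus it records what is inferred from objective knowledge. It defines the method
\[
M_I(T;\phi_1,\dots,\phi_m)=\{(\mu(\phi_1),\dots,\mu(\phi_m)):\mu\in I(T)\},
\]
and we say that $I$ has a property if $M_I$ does. The \emph{lower probability} of $\phi$ given $T$ is $\inf_{\mu\in I(T)}\mu(\phi)$. The procedure is \emph{point-valued} if each $I(T)$ is a singleton $\{\mu_T\}$. A \emph{generalized limit} is a linear functional $\LIM$ on bounded real sequences that always lies between $\liminf$ and $\limsup$.

\begin{theorem}\label{thm:rw}
\begin{itemize}
\item[(a)] A point-valued procedure is basic if and only if there is a generalized limit such that
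$\mu_T(\phi)=\LIM_N\PrN(\phi\mid T)$ for all $T$ and $\phi$.
\item[(b)] Suppose that a basic procedure, not necessarily point-valued, concludes from $\true$ that a primitive proposition has probability $1/2$. Then for all $T$, $\phi$, and $\mu\in I(T)$,
\[
\liminf_N\PrN(\phi\mid T)\le\mu(\phi)\le\limsup_N\PrN(\phi\mid T).
\]
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:fo}. \end{proof}

No nondegeneracy is needed here, and the vocabulary may have any arity. Wherever the random-worlds limit exists, these procedures agree with it. They therefore inherit its treatment of statistical information, including its connection with maximum entropy for unary knowledge bases \citep{GHK}.

\section{Selective Invariance}\label{sec:selective}

\subsection{Shifts and their distortion}

\begin{definition}
A \emph{shift} $f$ consists of one-sorted theories $T_f$ and $T_f'$, over vocabularies $\Phi$ and $\Psi$, and a $\Psi$-formula for each relation symbol of $\Phi$. Write $f(\phi)$ for the result of substituting these formulas into $\phi$. We require that $T_f'$ imply $f(T_f)$, so that the formulas map each world of $T_f'$ to a world of $T_f$. We also require this map to be onto for large $N$.

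Let $\rho_f(N)$ be the size of the largest fiber of this map divided by the size of the smallest. The \emph{distortion} of $f$ is $d_f(N)=\log\rho_f(N)$.
\end{definition}

Every interpretation between one-sorted theories that is faithful in the sense of \citet{HK} is a shift. Indeed, each finite world is described up to isomorphism by a sentence, and faithfulness makes the translation of that sentence satisfiable.

\begin{example}\label{ex:shifts}
Let $r_k$ replace the $k$-ary predicate $\mathit{colorful}(\bar x)$ by $\mathit{red}(\bar x)\lor\mathit{blue}(\bar x)\lor\mathit{green}(\bar x)$, with both theories $\true$. A world with $n$ colorful tuples has $7^n$ preimages, so the distortion is $N^k\log 7$. The shift that replaces a proposition by an equation $c=c'$ between two constants has fibers of sizes $N$ and $N(N-1)$. Its distortion is $\log(N-1)$.
\end{example}

As in Section~\ref{sec:finite}, a shift may be applied in the presence of other vocabulary. Let $P=(K;\vec\phi)$ be a problem whose vocabulary includes $\Phi$, whose remaining relation symbols are not in $\Psi$, and whose theory $K$ implies $T_f$. Then $f(P)$ is the problem $(T_f'\land f(K);f(\vec\phi))$, in which $\Psi$ takes the place of $\Phi$.

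\begin{definition}
A method $M$ is \emph{invariant under $f$} if $M(P)=M(f(P))$ for all such $P$. For a set $\F$ of shifts, $M$ is \emph{$\F$-invariant} if it is basic and invariant under every $f\in\F$.

A \emph{budget} for $\F$ is a function $d_{f_1}+\dots+d_{f_k}$, where $k\ge0$ and $f_1,\dots,f_k\in\F$, with repetitions allowed. We write $O(\F)$ for the set of functions that are eventually bounded above by some budget.
\end{definition}

\subsection{The classification}

We compare count vectors using Hilbert's projective distance. If two nonzero nonnegative vectors $a$ and $b$ have the same support $J$, let
\[
H(a,b)=\log\frac{\max_{j\in J}b_j/a_j}{\min_{j\in J}b_j/a_j}.
\]
Otherwise let $H(a,b)=\infty$. For two positive cells, $H$ is the absolute difference of the log-odds.

\begin{theorem}\label{thm:main}
Let $\F$ be any set of shifts. Let $P$ and $Q$ be problems with the same number of cells and with count vectors $a(N)$ and $b(N)$. In classical logic, assume that they are nondegenerate. The following are equivalent:
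\begin{itemize}\itemsep0pt
\item[(a)] $M(P)=M(Q)$ for every $\F$-invariant method $M$;
\item[(b)] the function $N\mapsto H(a(N),b(N))$ is in $O(\F)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:implies}
Every $\F$-invariant method is invariant under a shift $g$ (on nondegenerate problems, in classical logic) if and only if $d_g\in O(\F)$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:selective} for both results. \end{proof}

For basic methods, then, a notion of selective invariance amounts to a class of growth rates. One might hope to accept the refinement of \emph{colorful} into three colors because it respects the meaning of the words, while rejecting less sensible translations. Corollary~\ref{cor:implies} shows that only distortion can separate the two. For instance, a shift whose target vocabulary has arity at most $k$ has distortion $O(N^k)$, since there are only $2^{O(N^k)}$ target worlds. Hence invariance under the single shift $r_k$ implies invariance under all of them, whatever formulas they use.

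Call a shift \emph{quantifier-free} if its formulas have no quantifiers or proportion terms and both its theories are $\true$.

\begin{theorem}\label{thm:qf}
The distortion of a quantifier-free shift is either identically zero or $\Theta(N^k)$ for some integer $k\ge0$. Which case holds, and the value of $k$, can be computed from the shift.
\end{theorem}
\begin{proof} See Appendix~\ref{app:selective}. \end{proof}

Thus every set of quantifier-free shifts is equivalent, in the sense of Corollary~\ref{cor:implies}, to exactly one member of the strictly increasing chain of demands
\[
\emptyset,\quad\{r_0\},\quad\{r_1\},\quad\{r_2\},\quad\dots,\quad\{r_0,r_1,r_2,\dots\}.
\]
The last of these is equivalent to the set of all shifts.

\section{The Strength of Conclusions}\label{sec:strength}

We can now say what each amount of invariance costs. The \emph{log-odds} of $\phi$ given $T$ is the function
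\[
\ell_{\phi\mid T}(N)=\log\frac{\#_N(T\land\phi)}{\#_N(T\land\neg\phi)}\in[-\infty,\infty].
\]
The condition $1\in O(\F)$ below says that some budget is eventually bounded away from zero. It holds, for example, if $\F$ contains a quantifier-free shift of nonzero distortion.

\begin{theorem}\label{thm:tradeoff}
There is a point-valued $\F$-invariant procedure if and only if $1\notin O(\F)$. If $1\in O(\F)$, then the following hold for every theory $T$ and sentence $\phi$.
\begin{itemize}
\item[(a)] If $\ell_{\phi\mid T}\in O(\F)$, then every $\F$-invariant procedure gives $\phi$ lower probability 0 given $T$.
\item[(b)] If $\ell_{\phi\mid T}\notin O(\F)$, then some $\F$-invariant procedure gives $\phi$ lower probability 1 given $T$.
\end{itemize}
Moreover, in this case a single $\F$-invariant procedure gives lower probability 1 whenever $\ell_{\phi\mid T}$ eventually exceeds each budget.
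\end{theorem}
\begin{proof} See Appendix~\ref{app:strength}. \end{proof}

Again no nondegeneracy is needed. The sentences in C1--C4 have log-odds $0$, $\log(N-1)$, $\Theta(N)$, and $\Theta(N^2)$; the last two follow from Hoeffding's inequality and the total number of worlds. The table shows which conclusions a basic procedure can keep. In each row, one procedure keeps all those marked ``yes''.
\begin{center}
\begin{tabular}{l|c|cccc}
Required shift & Distortion & C1 & C2 & C3 & C4\\ \hline
none & $0$ & yes & yes & yes & yes\\
refine a proposition & $\Theta(1)$ & no & yes & yes & yes\\
replace a proposition by $c=c'$ & $\Theta(\log N)$ & no & no & yes & yes\\
refine a unary predicate & $\Theta(N)$ & no & no & no & yes\\
refine a binary predicate & $\Theta(N^2)$ & no & no & no & no
\end{tabular}
\end{center}

Parts (a) and (b) also apply to nonmonotonic logics. Suppose that the conclusions drawn from each theory include the theory, exclude $\mathit{false}$, and are closed under conjunction and logical consequence. Let $I(T)$ consist of all measures that give these conclusions probability 1. Then $M_I(P)$ is the set of probability vectors supported on the cells that are not ruled out, so $I$ has the same invariances as the logic. The procedures constructed for (b) have this form. Hence, when $1\in O(\F)$, some $\F$-invariant logic of this kind infers $\phi$ from $T$ exactly when $\ell_{\phi\mid T}\notin O(\F)$.

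\section{Discussion}\label{sec:discussion}

Our results concern basic methods only. A method that regards some decomposition of the world into variables as privileged, such as the product-measure procedure of \citet[Section 6]{HK}, violates Def and is not classified here. Two further features of our setting need comment.

The first is the presumption that the domain is large and finite. If we presume instead that it is infinite, then the two principles already erase all distinctions between contingent sentences.

\begin{proposition}\label{pro:infinite}
In classical logic, redefine a theory to be a one-sorted sentence with an infinite model. Then a basic method gives the same answer to any two problems with the same number of cells, provided that each cell holds in some infinite model of its theory.
\end{proposition}
\begin{proof} See Appendix~\ref{app:discussion}. \end{proof}

The second is that irrelevant information may introduce new sorts. Could we manage without them? In classical logic this would have a consequence for proof complexity. A \emph{propositional proof system} is a polynomial-time function from strings, called proofs, onto the tautologies. It is \emph{optimal} if its shortest proofs are at most polynomially longer than those of any other given system. It is a longstanding conjecture that there is no optimal system \citep{KP,Egidy}.

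\begin{proposition}\label{pro:barrier}
If Corollary~\ref{cor:counts} remains true in classical logic when all theories are required to be one-sorted, then there is an optimal propositional proof system.
\end{proposition}
\begin{proof} See Appendix~\ref{app:discussion}. \end{proof}

For unary statistical knowledge, the traditional home of maximum entropy, new sorts can be avoided if definitions may be implicit. Let $\mathrm{Def}^+$ say that $M(T;\vec\phi)=M(T\land\sigma;\vec\phi)$ whenever each finite model of $T$ has exactly one expansion to a model of $T\land\sigma$.

\begin{proposition}\label{pro:unary}
In statistical logic, require all theories to be one-sorted. Suppose that a point-valued procedure satisfies $\mathrm{Def}^+$ and Irr. If the vocabulary of $T$ and $\phi$ has arity at most 1, then $\mu_T(\phi)$ lies between $\liminf_N\PrN(\phi\mid T)$ and $\limsup_N\PrN(\phi\mid T)$.
\end{proposition}
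\begin{proof} See Appendix~\ref{app:discussion}. \end{proof}

\section{Related Work}

\subsection{Representation Independence}

\citet{HK} introduced the semantic notion of representation independence and the idea of selective invariance. Their impossibility theorems assume invariance under all faithful embeddings. Their positive theorem determines the invariances of a procedure built from a given set of priors. Our results go in the other direction, from an arbitrary set of shifts to what every basic method respecting them must do.

\citet{Paris} showed that no point-valued inference process satisfies his atomicity principle, which allows a proposition to be replaced by a formula in new vocabulary. Theorem~\ref{thm:finite} shows that, given renaming and language invariance, one unbalanced instance of that principle implies full representation independence, even for set-valued procedures. \citet{J96,J98} extended representation independence to nonmonotonic logics, and obtained independent procedures by passing to the coarsest space on which a knowledge base can be stated. \citet{Gr} studied which uses of maximum entropy are insensitive to the underlying measure. \citet{PV19} characterized the permutations of atoms that translations can induce in unary and polyadic inductive logic. To our knowledge, this literature contains neither a classification of the notions of selective invariance nor an exact tradeoff.

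\subsection{Axioms for Counting}

The closest earlier result is that of \citet{VH}. He showed that a propositional plausibility function that respects logical equivalence, definitions, and irrelevant information depends only on a ratio of counts of truth assignments. With an ordering requirement, he recovered classical probability. Our Def and Irr are first-order forms of his requirements. Corollary~\ref{cor:counts} and Theorem~\ref{thm:rw} are first-order extensions of his theorem, and the first step in the proof of Theorem~\ref{thm:finite} is the same idea for finite spaces. What is new in the extension is that one translation must serve for all domain sizes and, in classical logic, for infinite models. The classification in Section~\ref{sec:selective} and the tradeoff in Section~\ref{sec:strength} go beyond his setting.

\citet{SJ} and \citet{PV90} characterized maximum entropy through lists of consistency principles. \citet{TLV} derive divergence minimization from invariance under reformulations. These works concern constraints on measures over a given space, and do not address first-order translations. Random worlds itself was defended by \citet{BGHK} through the principle of indifference and its behavior on standard reasoning patterns.

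Several of our tools are borrowed. Definable bijections, and the ways in which they can violate counting principles, are studied by \citet{KS}. Moving objects along an infinite sequence is the device known as the Eilenberg--Mazur swindle. Describing computations by sentences is due to \citet{Tr} and \citet{Fagin}. The proof of Proposition~\ref{pro:barrier} ends with the reflection argument of \citet{KP}. Balls in the projective distance are the density-ratio classes of robust Bayesian statistics, whose invariance properties were studied by \citet{Wa}.

\section{Conclusions}

For methods that are unaffected by definitions and irrelevant information, over large finite domains, the tension between representation independence and strong conclusions is a comparison of two growth rates. A shift has a distortion, and a conclusion has log-odds. Once the distortion is bounded away from zero, the conclusion can be kept exactly when no finite sum of distortions bounds its log-odds. With no distortion, the point-valued procedures are the versions of random worlds.

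Two questions remain. We have not classified degenerate problems in classical logic, where some cell lacks models in infinitely many finite sizes. Nor have we described the basic methods when new sorts are forbidden. Proposition~\ref{pro:barrier} suggests that these include methods sensitive to how hard it is to prove that two counts agree.

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:finite}}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Fix $X$. For a surjection $h:Y\to X$, let $M(h)$ be the set of pairs $(\KB,\theta)$ of constraints on $X$ with $h^*(\KB)\infers h^*(\theta)$. Invariance under $h$ means that $M(h)=M(\id_X)$. If the procedure is invariant under $e:Y'\to Y$, then $M(h\circ e)=M(h)$.

Call $(|h^{-1}(x)|/|Y|)_{x\in X}$ the \emph{frequency vector} of $h$. Suppose that $h:Y\to X$ and $h':Y'\to X$ have the same frequency vector. Composing them with the two projections from $Y\times Y'$ gives maps with equally large fibers over each $x$, and these maps differ by a bijection. Thus $M(h)=M(h')$. We may therefore write $M(a)$ for a positive rational probability vector $a$. Balanced maps have the frequency vector of $\id_X$, which proves the first claim.

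Now let $g:V\to U$ have frequency vector $\gamma$, with $\eta=\gamma_{u_1}-\gamma_{u_0}>0$. Let $a$ and $b$ be positive rational probability vectors on $X$ with $|b_x-a_x|\le\eta a_x$ for all $x$. Define probability vectors
\[
q_{u_1}=a+(b-a)/\eta,\qquad q_{u_0}=a-(b-a)/\eta,\qquad q_u=a\ \text{ for all other }u\in U.
\]
Let $|Z|$ be a common denominator, and choose $q:U\times Z\to X$ so that $q(u,\cdot)$ takes its values with frequencies $q_u$. Then $q$ has frequency vector $a$, while $q\circ(g\times\id_Z)$ has frequency vector $\sum_u\gamma_uq_u=b$. Hence $M(a)=M(b)$.

On the segment between any two positive rational probability vectors, all coordinates are bounded away from zero. Dividing it into sufficiently many equal steps shows that $M$ is constant.
\end{proof}

\subsection{Proofs for Section~\ref{sec:fo}}\label{app:fo}

\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
We treat classical logic first. Let $\Omega$ be the set of relation symbols of $V$. An \emph{atomic fact} is a symbol of $\Omega$ together with a tuple of arguments. We add a new sort $L$. By giving each symbol of $\Omega$ a new copy with an extra argument in $L$, we can speak of a family of $\Omega$-structures on the old sorts, indexed by $L$. We use three such families: a table $(W_t)$ and two stacks $(X_t)$ and $(Y_t)$. With further new symbols, $\sigma$ says the following.
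\begin{itemize}
\item[S1.] $L$ is linearly ordered, with a least element $0$ and a greatest element. Every element $t$ other than the greatest has an immediate successor $t+1$, and every element other than $0$ has an immediate predecessor.
\item[S2.] A given injection numbers the atomic facts by nonzero elements of $L$.
\item[S3.] The $W_t$ are pairwise distinct. Reversing the truth value of any one atomic fact in any $W_t$ gives some $W_u$.
\item[S4.] $\pi$ is a bijection from $\{t:W_t\models A\}$ onto $\{t:W_t\models B\}$.
\item[S5.] Every $X_t$ satisfies $A$, and every $Y_t$ satisfies $B$.
\end{itemize}
These are first-order conditions, and they mention no symbol of $\Omega$.

Suppose that the old sorts are finite, with $q$ atomic facts. By S3, the table lists each $\Omega$-structure exactly once, so $|L|=2^q$. For large $N$ all the conditions can be met: S2 because $2^q\ge q+1$, S4 because the counts are equal, and S5 because they are positive. Thus $V\land\sigma$ is a theory.

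Now take any model of $A\land\sigma$, finite or infinite, and let $w$ be its $\Omega$-part. Call the set of structures
\[
S=\{w\}\cup\{X_t:t\in L\}\cup\{Y_t:t\in L\}
\]
the \emph{stock}. Let $C$ be the set of $t\in L$ such that every member of $S$ agrees with some entry of the table on all atomic facts numbered at most $t$. The set $C$ is definable, closed downward, and contains $0$. If $t\in C$ is not the greatest element of $L$, then $t+1\in C$. Indeed, at most one fact is numbered $t+1$, and S3 lets us correct its value. We define $h$ by cases.

\emph{Case 1: $C$ contains the greatest element of $L$.} This says that every member of the stock is in the table. In particular $w=W_t$ for a unique $t$. Replace $w$ by $W_{\pi(t)}$ and change nothing else. The result is a model of $B\land\sigma$ whose stock again lies in the table.

\emph{Case 2: $C$ does not contain the greatest element of $L$.} Then $t\mapsto t+1$ is a bijection from $C$ onto $C\setminus\{0\}$. Put
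\[
w'=Y_0,\qquad X'_0=w,\qquad X'_{t+1}=X_t\ \text{ and }\ Y'_t=Y_{t+1}\quad\text{for }t\in C,
\]
and change nothing else. Then $w'\models B$ and S5 still holds, so the result is a model of $B\land\sigma$. Its stock is the same set as before. Hence it has the same set $C$.

The map $h$ is given by first-order formulas and preserves the case. Define $h'$ on the models of $B\land\sigma$ by the same recipe, with $\pi^{-1}$ in place of $\pi$ and the two stacks exchanged. In Case 1, $h'$ undoes $h$ directly. In Case 2 it uses the same $C$, and produces
\[
w''=X_0'=w,\quad Y_0''=w'=Y_0,\quad Y''_{t+1}=Y'_t=Y_{t+1},\quad X''_t=X'_{t+1}=X_t\qquad(t\in C).
\]
By symmetry, $h$ also undoes $h'$. So $h$ is a definable bijection.

In statistical logic, omit the stacks and S5. All models are finite, so $w$ is always in the table and only Case 1 is needed. Positivity of the counts was used only for S5.
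\end{proof}

\begin{lemma}\label{lem:translate}
Let $h$ be a definable bijection from the models of a theory $K$ to themselves, such that $w\models\phi_j$ if and only if $h(w)\models\psi_j$, for each cell. If $M$ satisfies Def, then $M(K;\vec\phi)=M(K;\vec\psi)$.
\end{lemma}
\begin{proof}
Take a primed copy of each relation symbol. Extend $K$ by definitions saying that the primed structure is the image of the unprimed one under $h$. The result is logically equivalent to the extension of the primed copy $K'$ by definitions saying that the unprimed structure is the image of the primed one under $h^{-1}$. It implies $\phi_j\Leftrightarrow\psi_j'$. Hence $M(K;\vec\phi)=M(K';\vec\psi')$. The same argument for the identity map gives $M(K;\vec\psi)=M(K';\vec\psi')$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:counts}]
Let the problems be $P=(T;\vec\phi)$ and $Q=(U;\vec\psi)$, with count vectors $a$ and $b$. We may assume that they share no relation symbol and no sort other than $D$. Otherwise, compare each with a copy of $P$ in new symbols and sorts.

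Then $V=T\land U$ is a theory, and Irr gives $M(P)=M(V;\vec\phi)$ and $M(Q)=M(V;\vec\psi)$. By proportionality, for large $N$,
\[
\#_N(V\land\phi_j)=a_j\sum_lb_l=b_j\sum_la_l=\#_N(V\land\psi_j).
\]
Apply Theorem~\ref{thm:exchange} to $V\land\phi_j$ and $V\land\psi_j$, obtaining $\sigma_j$ and $h_j$, with separate new symbols and a separate new sort for each $j$. Then $K=V\land\sigma_1\land\dots\land\sigma_m$ is a theory.

On a model of $K\land\phi_j$, let $h$ act as $h_j$, leaving the symbols of the other $\sigma_l$ unchanged. This is a definable bijection of the models of $K$, whose inverse acts as $h_j^{-1}$ where $\psi_j$ holds. By Irr and Lemma~\ref{lem:translate}, $M(P)=M(K;\vec\phi)=M(K;\vec\psi)=M(Q)$.
\end{proof}

The next lemma supplies problems with prescribed counts.

\begin{lemma}\label{lem:program}
Let $\Phi$ be a one-sorted vocabulary. Suppose that for large $N$ we can compute a nonempty list $w_1,\dots,w_n$ of $\Phi$-structures on $\{1,\dots,N\}$, with repetitions allowed. Then there is a theory $K$, over $\Phi$ and new symbols, whose worlds of each large size $N$ fall into $n$ classes of equal size, such that the $\Phi$-part of every world in class $i$ is isomorphic to $w_i$.
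\end{lemma}
\begin{proof}
Choose a deterministic one-tape machine that, on input $1^N$, runs for at least $N$ steps and halts with the list on its tape. For the finitely many remaining $N$, let it write any nonempty list. Each entry is written as a marker followed by the truth tables of its relations.

The sentence $K$ has a new sort $E$, ordered as in S1. It says that $D$ is linearly ordered and is mapped isomorphically onto an initial segment of $E$. Relations on $E\times E$ record the run of the machine on the input marked by that segment. The machine is in a halting state at the last time in $E$ and at no earlier time. The graphs of addition and multiplication on $E$ are specified by their recursion equations. Finally, a constant $u$ of sort $E$ is the position of a marker on the final tape, and the relations of $\Phi$ agree with the truth tables that follow it. Addition and multiplication make this last condition first-order.

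Suppose that $|D|=N$. By induction, the recorded configuration after any finite number of steps is the true one. Since the machine halts, $E$ is finite and its size is determined by $N$. A world is therefore determined by an ordering of $D$, an ordering of $E$, and a choice of marker, and all such choices are possible. Classify the worlds by the marker.
\end{proof}

In particular, take $\Phi$ to consist of propositions $p_1,\dots,p_m$, list structures in which exactly one is true, and conjoin that condition to $K$. After clearing denominators, we see that every computable sequence of nonzero nonnegative rational vectors is eventually proportional to the count vectors of some problem.

\begin{proof}[Proof of Theorem~\ref{thm:rw}]
(a) A generalized limit of the measures $\PrN(\cdot\mid T)$ is a finitely additive probability measure. A definition leaves the counts unchanged, and irrelevant information multiplies them by a common positive factor for large $N$. So procedures of the stated form are basic.

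Conversely, fix a point-valued basic procedure. Let $\mathcal C$ be the rational vector space of bounded computable rational sequences, and let $\mathcal C_0$ consist of those with all terms in $(0,1)$. For $r\in\mathcal C_0$, choose $T$ and $\phi$ with $\PrN(\phi\mid T)=r_N$ for large $N$, and put $\lambda(r)=\mu_T(\phi)$. Such a choice exists by Lemma~\ref{lem:program}. By Corollary~\ref{cor:counts}, the value depends neither on the choice nor on finitely many terms of $r$.

If $r$, $s$, and $r+s$ are in $\mathcal C_0$, a problem with counts proportional to $(r,s,1-r-s)$ shows that $\lambda(r+s)=\lambda(r)+\lambda(s)$. A problem with two equal cells shows that $\lambda(1/2)=1/2$. Scaling extends $\lambda$ additively to the positive sequences in $\mathcal C$, and taking differences extends it linearly to $\mathcal C$. The extension has $\lambda(1)=1$ and is nonnegative on eventually positive sequences. Thus $\lambda\le\limsup$ on $\mathcal C$.

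The Hahn--Banach theorem over the rationals extends $\lambda$ to all bounded real sequences, preserving this bound. The extension is continuous in the supremum norm, and hence linear over the reals. It is a generalized limit.

Finally, let $T$ and $\phi$ be arbitrary, and let $r_N=\PrN(\phi\mid T)$ for large $N$. Add new propositions $p$ and $q$, and let $\mu$ be the resulting measure. By Irr, $\mu(\phi)=\mu_T(\phi)$. Let $\chi=(q\land\phi)\lor(\neg q\land p)$. Negating $p$ and negating $q$ are definable bijections, so Lemma~\ref{lem:translate} gives $\mu(\chi)=\mu(\phi)/2+1/4$. On the other hand, $\PrN(\chi\mid T)=r_N/2+1/4\in(0,1)$, so $\mu(\chi)=\lambda(r)/2+1/4$. Hence $\mu_T(\phi)=\lambda(r)$.

(b) Take a problem with $2n$ cells of equal counts. By Corollary~\ref{cor:counts}, every selected measure gives each union of $n$ cells probability $1/2$. It therefore gives each cell probability $1/(2n)$. By the same corollary, any sentence whose fraction of worlds is eventually a fixed rational $\alpha\in(0,1)$ gets probability $\alpha$.

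Let $r_N=\PrN(\phi\mid T)$, and let $\alpha<1$ be a rational greater than $\limsup r_N$. By Lemma~\ref{lem:program}, we can adjoin irrelevant information with a sentence $\psi$ that holds in a fraction $(\alpha-r_N)/(1-r_N)$ of the worlds for large $N$. Then $\phi\lor\psi$ holds in a fraction $\alpha$, and so gets probability $\alpha$. By Irr, $\mu(\phi)\le\alpha$ for all $\mu\in I(T)$. This proves the upper bound. Applying it to $\neg\phi$ proves the lower bound.
\end{proof}

\subsection{Proofs for Section~\ref{sec:selective}}\label{app:selective}

We first determine what one application of a shift can do to a count vector.

\begin{lemma}\label{lem:step}
Let $f$ be a shift.
\begin{itemize}
\item[(a)] For large $N$, the count vectors of $P$ and $f(P)$ are at distance at most $d_f(N)$.
\item[(b)] Let $c(N)$ and $c'(N)$ be computable nonzero nonnegative rational vectors with $c_j\le c_j'\le\rho_fc_j$ for all $j$ and large $N$. Then there is a problem $R$ such that the count vectors of $R$ and $f(R)$ are eventually proportional to $c$ and $c'$, respectively.
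\end{itemize}
\end{lemma}
\begin{proof}
Let $\Phi$ be the vocabulary of $T_f$, and let $s(N)$ be the smallest fiber size. The worlds of $f(P)$ over a given world of $P$ correspond to the preimages of its $\Phi$-part. Their number lies between $s$ and $s\rho_f$. So each nonzero count is multiplied by a factor in this range, which proves (a).

For (b), exhaustive search finds worlds $w^-$ and $w^+$ of $T_f$ whose fibers have sizes $s$ and $s\rho_f$. Compute rationals $x_j,y_j\ge0$ with
\[
x_j+y_j=c_j,\qquad x_j+\rho_fy_j=c_j',
\]
taking $y_j=0$ if $\rho_f=1$. Let $z$ be a common denominator. Add new propositions $p_1,\dots,p_m$ to $\Phi$. For each $j$, list $zx_j$ copies of $w^-$ and $zy_j$ copies of $w^+$, with $p_j$ true and the other new propositions false.

Apply Lemma~\ref{lem:program}, choosing all new symbols outside the vocabularies of $f$. Conjoin $T_f$ and the statement that exactly one $p_j$ holds; this removes no large world. Let $R$ be the resulting problem with cells $p_1,\dots,p_m$. Its counts are proportional to $x+y=c$. Isomorphic worlds have equally large fibers, so the counts of $f(R)$ are proportional to $sx+s\rho_fy=sc'$.
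\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The distance $H$ is symmetric and satisfies the triangle inequality, and a sum of budgets is a budget. Hence (b) defines an equivalence relation on all problems. Let $M(P)$ be the class of $P$. A step by Def or Irr leaves the count vectors eventually proportional. By Lemma~\ref{lem:step}(a), a shift in $\F$ stays within a class. Thus $M$ is $\F$-invariant, and (a) implies (b).

Conversely, suppose that $H(a,b)\le d_{f_1}+\dots+d_{f_k}$ for large $N$. Then $a$ and $b$ eventually have the same support $J$, which may depend on $N$. For $j\in J$, put
\[
v_j=\frac{b_j/a_j}{\min_{l\in J}b_l/a_l},\qquad\text{so that}\qquad 1\le v_j\le\rho_{f_1}\cdots\rho_{f_k}.
\]
For $t=0,\dots,k$, define $c^t_j=a_j\min(v_j,\rho_{f_1}\cdots\rho_{f_t})$ for $j\in J$, and $c^t_j=0$ otherwise. These are computable rational vectors. We have $c^0=a$, the vector $c^k$ is proportional to $b$, and
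\[
c^{t-1}_j\le c^t_j\le\rho_{f_t}c^{t-1}_j\qquad(t=1,\dots,k).
\]
Lemma~\ref{lem:step}(b) gives problems $R_t$ with counts proportional to $c^{t-1}$ such that $f_t(R_t)$ has counts proportional to $c^t$. If $P$ is nondegenerate, so are all these problems. For any $\F$-invariant $M$, alternate uses of Corollary~\ref{cor:counts} and of invariance give
\[
M(P)=M(R_1)=M(f_1(R_1))=M(R_2)=\dots=M(f_k(R_k))=M(Q).
\]
When $k=0$, Corollary~\ref{cor:counts} applies directly.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:implies}]
If $d_g\in O(\F)$, apply Lemma~\ref{lem:step}(a) and Theorem~\ref{thm:main} to $P$ and $g(P)$. Conversely, Lemma~\ref{lem:step}(b) gives a nondegenerate problem $R$ such that $R$ and $g(R)$ have counts proportional to $(1,1)$ and $(1,\rho_g)$. These are at distance $d_g$. If every $\F$-invariant method treats them alike, Theorem~\ref{thm:main} gives $d_g\in O(\F)$.
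\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qf}]
Let $v$ be a uniformly random $\Psi$-world of size $N$, and let $w$ be its image. Fiber sizes are proportional to the probabilities of the values of $w$. For a set $s$ of individuals, let $v_s$ and $w_s$ list the truth values of the atomic facts whose set of arguments is exactly $s$. The $v_s$ are independent. Since the shift is quantifier-free, $w_s$ is a function of $(v_t)_{t\subseteq s}$. Notation such as $v_{<j}$ collects the variables $v_s$ with $|s|<j$.

Call level $j$ \emph{even} if, for $|s|=j$ and every value of $(v_t)_{t\subsetneq s}$, the variable $w_s$ is uniformly distributed over all assignments to its facts. This is a finite condition, independent of $s$ and $N$. It holds trivially above the largest arity in $\Phi$. If level $j$ is even, then the $w_s$ with $|s|=j$ are independent and uniform given $v_{<j}$, and $v_{<j}$ determines $w_{<j}$. So if all levels are even, $w$ is uniform and $d_f=0$.

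Otherwise, let $k$ be the greatest uneven level. By the same observation, $w_{>k}$ is uniform and independent of $w_{\le k}$. Hence $\rho_f$ is the ratio of the largest to the smallest probability of a value of $w_{\le k}$. Every value occurs for large $N$, and $w_{\le k}$ depends on $O(N^k)$ random bits. Therefore $d_f=O(N^k)$. If $k=0$, then $d_f$ is a positive constant.

Suppose that $k\ge1$. For $|s|=k$, let $e^h$ be the number of assignments to the facts in $w_s$. The conditional entropy of $w_s$ given $v_{<k}$ is $h-\epsilon$, for some $\epsilon>0$ independent of $s$ and $N$. So the entropy of $w_{\le k}$ is at most $O(N^{k-1})+\binom Nk(h-\epsilon)$. The largest probability is at least the exponential of minus this entropy, and the smallest is at most $\exp(-\binom Nkh)$. Thus $d_f\ge\epsilon\binom Nk-O(N^{k-1})$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:strength}}\label{app:strength}

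\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
We use the following consequence of Lemma~\ref{lem:step}(a): for large $N$, applying $f$ changes the fraction of worlds in any cell by a factor between $e^{-d_f}$ and $e^{d_f}$.

Suppose first that $1\notin O(\F)$. Then every budget $\beta$ has $\liminf\beta=0$. Since budgets are nonnegative and closed under addition, the sets $\{N\ge n:\beta(N)<1/n\}$ have the finite intersection property. Along an ultrafilter containing them, $d_f$ tends to 0 for each $f\in\F$. The limit of $\PrN(\cdot\mid T)$ along this ultrafilter is a point-valued $\F$-invariant procedure.

From now on suppose that $1\in O(\F)$, so that $O(\F)$ is closed under adding constants.

(a) Let $a$ and $b$ count the worlds of $T\land\phi$ and $T\land\neg\phi$. For some budget $\beta$, eventually $b>0$ and $a\le e^\beta b$. Add a new proposition $p$. The problem $(T;\phi\lor p,\neg(\phi\lor p))$ is nondegenerate, with counts $(2a+b,b)$.

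Let $\chi$ be one of the $2^n$ complete conjunctions of literals over $n\ge1$ propositions. The problem $(\true;\chi,\neg\chi)$ has counts $(1,2^n-1)$. The distance between the two count vectors is
\[
\log\bigl((2a/b+1)(2^n-1)\bigr)\le\beta+\log3+n\log2.
\]
By Theorem~\ref{thm:main}, each of these $2^n$ disjoint sentences $\chi$ has the same lower probability as $\phi\lor p$. That number is therefore at most $2^{-n}$ for every $n$, and so is 0. Since $\phi$ implies $\phi\lor p$, Irr gives (a). Applying (a) to a proposition and to its negation shows that no $\F$-invariant procedure is point-valued.

(b) Let $\mathcal G$ be a proper filter on the positive integers containing the cofinite sets. Call $\psi$ \emph{negligible} given a theory $U$ if, for every budget $\beta$,
\[
\{N:\PrN(\psi\mid U)\le e^{-\beta(N)}\}\in\mathcal G.
\]
The negligible sentences form an ideal containing $\neg U$. Closure under disjunction holds because $\beta+\log2\in O(\F)$. The ideal is proper because some budget is eventually at least 1.

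Let $I(U)$ be the set of measures that vanish on this ideal. Each nonnegligible sentence has probability 1 under some two-valued measure in $I(U)$. So $M_I(U;\vec\psi)$ consists of all probability vectors supported on the nonnegligible cells. Def and Irr preserve the fractions of worlds for large $N$, and a shift $f\in\F$ changes them by at most a factor $e^{d_f}$. As $\beta+d_f$ is again a budget, none of these operations changes which cells are negligible. Hence $I$ is $\F$-invariant.

If $\ell_{\phi\mid T}\notin O(\F)$, then $S_\beta=\{N:\ell_{\phi\mid T}(N)>\beta(N)\}$ is infinite for every budget $\beta$. Moreover $S_{\beta+\beta'}\subseteq S_\beta\cap S_{\beta'}$. So these sets and the cofinite sets generate a proper filter $\mathcal G$. Since $\PrN(\neg\phi\mid T)\le\exp(-\ell_{\phi\mid T}(N))$, the sentence $\neg\phi$ is negligible given $T$. This proves (b). For the final claim, take $\mathcal G$ to be the cofinite filter.
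\end{proof}

\subsection{Proofs for Section~\ref{sec:discussion}}\label{app:discussion}

\begin{proof}[Proof of Proposition~\ref{pro:infinite}]
Follow the proof of Corollary~\ref{cor:counts}. By the L\"owenheim--Skolem theorem, sentences with disjoint relation symbols that have infinite models have a joint countably infinite model. So $A=V\land\phi_j$ and $B=V\land\psi_j$ both have such models.

In place of Theorem~\ref{thm:exchange}, let $\sigma_j$ say that a new function $t\mapsto t+1$ is a bijection from $D$ onto $D\setminus\{0\}$, where $0$ is a new constant, and that two stacks indexed by $D$ satisfy S5. This sentence has an infinite model. The map of Case 2, with $C=D$, is the required definable bijection. The rest of the proof is unchanged.
\end{proof}

The last two proofs use the construction behind Fagin's theorem \citep{Fagin}. A run of a polynomial-time machine on an ordered finite structure of size at least 2 can be recorded in finitely many new relations on the same domain, whose correctness is expressed by a first-order sentence. The sentence is computable from the machine and its time bound. For a deterministic machine, the new relations are uniquely determined.

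\begin{proof}[Proof of Proposition~\ref{pro:barrier}]
Call two one-sorted problems \emph{linked} if a finite chain of one-sorted steps joins them, each step being a logical equivalence or an instance of Def or Irr, in either direction. The map from a problem to its class is a basic method. So, by hypothesis, nondegenerate problems with equal counts are linked.

Let $\chi$ be a one-sorted sentence and $p$ a new proposition. Over the vocabulary of $\chi$ and $p$, consider
\[
P=(\true;\,p\lor\chi,\,\neg(p\lor\chi)),\qquad Q=(\true;\,p,\,\neg p).
\]
A \emph{certificate} for $(\chi,N)$ is a chain of steps of the above syntactic forms from $P$ to $Q$, together with a formal proof for each equivalence and a model of size $N$ for each irrelevant sentence used.

Each step of a certificate multiplies the two counts at size $N$ by a common positive factor. If there are $n$ structures of size $N$ for the vocabulary of $\chi$, and $e$ of them satisfy $\chi$, then $P$ and $Q$ have counts $(n+e,n-e)$ and $(n,n)$. So a certificate proves that $\chi$ has no model of size $N$. Conversely, if $\chi$ has no finite models, then $P$ and $Q$ are linked. One fixed chain then gives certificates for all large $N$, which can be written down and checked in time polynomial in $N$ once the models are supplied.

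Let $R$ be a machine with a polynomial clock that maps strings to propositional formulas. From $R$ we can compute a sentence $\chi_R$ that has a model of finite size $N$ exactly when $N\ge2$ and $R(x)$ is falsifiable for some $x$ with $|x|\le N$.

Define a proof system as follows. A proof consists of $R$, a string $x$, a number $N\ge\max(2,|x|)$, a certificate for $(\chi_R,N)$, and padding $1^t$. The system outputs $R(x)$ if it can compute $\chi_R$ and $R(x)$ and check the certificate within $t$ steps. Otherwise it outputs a fixed tautology. This takes polynomial time and produces only tautologies.

If $R$ is a proof system, then $\chi_R$ has no finite models. So every $R$-proof $x$ yields a proof of $R(x)$ in our system, of length polynomial in $|x|$. Our system is therefore complete and optimal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:unary}]
By passing to $\neg\phi$, it suffices to show that $\mu_T(\phi)\le k/2^n$ whenever $k\le 2^n$ and $\PrN(\phi\mid T)\le k/2^n$ for all $N\ge N_0$, where $N_0\ge2$. Use Irr to add $n$ propositions, a linear order, and the statement $|D|\ge N_0$. Call the result $V$. Let $\psi$ be a disjunction of $k$ distinct complete conjunctions of literals over the new propositions. Lemma~\ref{lem:translate}, applied to negating these propositions, gives $\mu_V(\psi)=k/2^n$.

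For a fixed order, write a world as a string that gives first the propositions and then the predicates true of each individual in turn. The truth of a sentence of arity at most 1 depends only on the propositions and on the number of individuals of each type. So the number of strings that have a given prefix and satisfy a fixed such sentence is a sum of polynomially many multinomial coefficients. It can be computed in polynomial time.

Enumerate the worlds of $V$ with the given order in two ways: with the $\phi$-worlds first, and with the $\psi$-worlds first, using lexicographic order within each part. By the preceding paragraph, the position of a world in either enumeration is computable in polynomial time.

Let $V'$ be a primed copy of $V$ with the same order symbol. Let $G$ say that $V$ and $V'$ hold, and that further relations record a deterministic computation verifying that the position of the unprimed world in the first enumeration equals that of the primed world in the second. Each finite model of $V$, and each finite model of $V'$, has exactly one expansion to a model of $G$. There are at least as many $\psi$-worlds as $\phi$-worlds, so $G$ implies $\phi\Rightarrow\psi'$. By Irr and $\mathrm{Def}^+$,
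\[
\mu_T(\phi)=\mu_G(\phi)\le\mu_G(\psi')=\mu_{V'}(\psi')=k/2^n,
\]
where the last equality follows as it did for $V$.
\end{proof}

\begin{thebibliography}{99}\itemsep0pt

\bibitem[Bacchus et~al.(1996)]{BGHK}
Bacchus, F., Grove, A.~J., Halpern, J.~Y., \& Koller, D. (1996). From statistical knowledge bases to degrees of belief. \emph{Artificial Intelligence}, 87, 75--143.

\bibitem[Egidy(2026)]{Egidy}
Egidy, F. (2026). Recursive jump operators and optimal proof systems. arXiv:2606.01242.

\bibitem[Fagin(1974)]{Fagin}
Fagin, R. (1974). Generalized first-order spectra and polynomial-time recognizable sets. In \emph{Complexity of Computation}, SIAM--AMS Proceedings 7, 43--73.

\bibitem[Grove et~al.(1994)]{GHK}
Grove, A.~J., Halpern, J.~Y., \& Koller, D. (1994). Random worlds and maximum entropy. \emph{Journal of Artificial Intelligence Research}, 2, 33--88.

\bibitem[Gr\"unwald(2000)]{Gr}
Gr\"unwald, P. (2000). Maximum entropy and the glasses you are looking through. In \emph{Proc.\ UAI 2000}. arXiv:1301.3860.

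\bibitem[Halpern and Koller(2004)]{HK}
Halpern, J.~Y., \& Koller, D. (2004). Representation dependence in probabilistic inference. \emph{Journal of Artificial Intelligence Research}, 21, 319--356. arXiv:cs/0312048.

\bibitem[Jaeger(1996)]{J96}
Jaeger, M. (1996). Representation independence of nonmonotonic inference relations. In \emph{Proc.\ KR '96}.

\bibitem[Jaeger(1998)]{J98}
Jaeger, M. (1998). Measure selection: Notions of rationality and representation independence. In \emph{Proc.\ UAI '98}. arXiv:1301.7387.

\bibitem[Kraj\'{\i}\v{c}ek and Pudl\'ak(1989)]{KP}
Kraj\'{\i}\v{c}ek, J., \& Pudl\'ak, P. (1989). Propositional proof systems, the consistency of first order theories and the complexity of computations. \emph{Journal of Symbolic Logic}, 54, 1063--1079.

\bibitem[Kraj\'{\i}\v{c}ek and Scanlon(2000)]{KS}
Kraj\'{\i}\v{c}ek, J., \& Scanlon, T. (2000). Combinatorics with definable sets: Euler characteristics and Grothendieck rings. \emph{Bulletin of Symbolic Logic}, 6, 311--330.

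\bibitem[Paris(1994)]{Paris}
Paris, J.~B. (1994). \emph{The Uncertain Reasoner's Companion}. Cambridge University Press.

\bibitem[Paris and Vencovsk\'a(1990)]{PV90}
Paris, J.~B., \& Vencovsk\'a, A. (1990). A note on the inevitability of maximum entropy. \emph{International Journal of Approximate Reasoning}, 4, 183--223.

\bibitem[Paris and Vencovsk\'a(2019)]{PV19}
Paris, J.~B., \& Vencovsk\'a, A. (2019). Translation invariance and Miller's weather example. \emph{Journal of Logic, Language and Information}, 28.

\bibitem[Shore and Johnson(1980)]{SJ}
Shore, J.~E., \& Johnson, R.~W. (1980). Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. \emph{IEEE Transactions on Information Theory}, 26, 26--37.

\bibitem[Trakhtenbrot(1950)]{Tr}
Trakhtenbrot, B.~A. (1950). The impossibility of an algorithm for the decision problem for finite domains. \emph{Doklady Akademii Nauk SSSR}, 70, 569--572.

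\bibitem[Tr\'esor et~al.(2026)]{TLV}
Tr\'esor, R., van de Laar, T., \& de Vries, B. (2026). Reformulation invariance and the axiomatic foundations of inference. arXiv:2606.21551.

\bibitem[Van Horn(2017)]{VH}
Van Horn, K.~S. (2017). From propositional logic to plausible reasoning: A uniqueness theorem. \emph{International Journal of Approximate Reasoning}, 88, 309--332. arXiv:1706.05261.

\bibitem[Wasserman(1992)]{Wa}
Wasserman, L. (1992). Invariance properties of density ratio priors. \emph{Annals of Statistics}, 20, 2177--2182.

\end{thebibliography}
\end{document}
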